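# Counting the Ambiguous Cases in Classification with Confidence

Claude

*Autonomous unpublished manuscript*

## Summary

A classifier with guaranteed coverage refers its ambiguous cases for further investigation. We ask how many cases of an unending sequence are ever referred when the ideal classifier refers none. The answer depends on the slack $\Delta$ in the coverage constraints and on an explicit variance $v$. For every conformal procedure the number is at least of order $1/\Delta$ in probability, and it is infinite when $\Delta=0$. Its smallest mean is asymptotic to $v/(2\Delta)$ and is attained by sample splitting. If coverage is required only for independent and identically distributed data, still for every distribution and sample size, the number can be kept bounded in probability, even at $\Delta=0$. Its smallest mean is then asymptotic to $v/\{e\Delta\log(1/\Delta)\}$. The lower bounds apply even to procedures tailored to the true distribution, and they are attained with estimated conditional probabilities.

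*Some key words:* Ambiguity; Conformal prediction; Exchangeability; Moderate deviation; Reject option; Tolerance region.

## 1. Introduction

Let $(X_i,Y_i)$ $(i=1,2,\ldots)$ be independent pairs in $\mathcal X\times\{0,1\}$ with distribution $P$, where $\mathcal X\subseteq\mathbb R^d$. Write $P_j$ for the distribution of $X$ in class $j$, $\pi_j=\mathrm{pr}(Y=j)$ and $\eta(x)=\mathrm{pr}(Y=1\mid X=x)$. Lei (2014) proposed to classify with two regions $C_0,C_1$ that cover $\mathcal X$ and satisfy $P_j(C_j)\ge1-\alpha_j$. The output at $x$ is $h(x)=\{j:x\in C_j\}$, and $x$ is ambiguous if it receives both labels. The least ambiguous regions are level sets of $\eta$. With sample splitting, regions estimated from $n$ pairs satisfy

$$
\mathrm{pr}(Y_{n+1}=j,\ X_{n+1}\notin\hat C_j)\le\alpha_j\,\mathrm{pr}(Y_{n+1}=j),\qquad j=0,1,\tag{1}
$$

whatever the distribution.

That paper concentrates on levels so demanding that the ideal regions overlap. We consider the other case, in which all ambiguity is due to the finite sample. Suppose that each $X_{n+1}$ is classified using the first $n$ pairs, after which its label is revealed. How small can the total number $K$ of ambiguous cases be, if (1) holds at every step?

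There are two answers. The splitting method satisfies (1) for all exchangeable data, and we show that it asymptotically minimizes $E(K)$ among procedures with this property. Lei (2014), however, asks for (1) only under independent sampling. Under that requirement every conformal procedure is inefficient. We construct a procedure for which $E(K)$ is smaller by a logarithmic factor, with the best possible constant, and for which $K$ stays bounded in probability as the slack vanishes. With no slack at all it is ambiguous finitely often, whereas every conformal procedure is ambiguous on at least order $n^{1/2}$ of the first $n$ cases.

The frequency of ambiguous predictions is a standard measure of efficiency in conformal prediction. Vovk (2004) constructed an on-line predictor attaining the optimal limiting frequency, which here gives $o(n)$ ambiguous cases among the first $n$. Vovk et al. (2016) found the optimal scores for an infinite training sample, and noted that the frequency is commonly zero. Population optima and methods for estimating them are studied by Sadinle et al. (2019), Ndaoud et al. (2024) and Wang et al. (2025). Abstentions are also counted by Li et al. (2008), under a correctly specified model. To our knowledge, the count under a distribution-free coverage guarantee has not been determined.

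A second related question is whether anything is lost by using only exchangeability. Conformal sets minimize expected size among procedures with exact coverage (Hoff, 2023), and among those valid under exchangeability (Tibshirani et al., 2026). Vovk (2025a) showed that independence allows only limited gains in $p$-values and $e$-values, and Vovk (2025b) constructed predictors achieving such gains. We hold the coverage level fixed and compare ambiguity. On this scale the gain is unbounded.

## 2. The framework

### 2·1. Class-specific coverage

A procedure is a sequence of classifiers $\hat h_n$, each a measurable function of the unordered sample of the first $n$ pairs and of an auxiliary random variable drawn afresh at each step. It is *valid* if (1) holds for every $n$ whenever the pairs are independent and identically distributed. It is *conformal* if (1) holds for every $n$ and every exchangeable distribution of $n+1$ pairs. The second class contains the label-conditional full and split conformal predictors, with any score.

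A procedure may depend on the levels. Points in neither region are added to $\hat C_1$, which preserves (1) and does not change the ambiguity. Let $K_M$ count the ambiguous cases among $X_2,\ldots,X_M$, and put

$$
K=\lim_{M\to\infty}K_M,\qquad A_n=\mathrm{pr}\{|\hat h_n(X_{n+1})|=2\},\qquad E(K)=\sum_{n\ge1}A_n .
$$

We evaluate these at a fixed $P$ satisfying a condition like that in Theorem 3 of Lei (2014).

(D) On a neighbourhood of a closed interval $\mathcal T\subset(0,1)$, the variable $\eta(X)$ has a density that is bounded and bounded away from zero.

The ideal regions are $C_0=\{\eta\le t_0\}$ and $C_1=\{\eta\ge t_1\}$, where $P_j(C_j)=1-\alpha_j$. We consider levels for which $t_0\le t_1$ and both cut-offs lie in $\mathcal T$. With $t=t_0$, define

$$
\Delta=\mathrm{pr}\{t_0<\eta(X)<t_1\},\qquad
v=\frac{\pi_0\alpha_0(1-\alpha_0)}{(1-t)^2}+\frac{\pi_1\alpha_1(1-\alpha_1)}{t^2}.\tag{2}
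$$

The slack $\Delta$ is the probability of the region of empty classification in Remark 1 of Lei (2014).

### 2·2. Overall coverage

For overall coverage, (1) is replaced in both definitions by $\mathrm{pr}\{Y_{n+1}\notin\hat h_n(X_{n+1})\}\le\alpha$. The ideal classifier is unambiguous when $\alpha$ is at least the Bayes risk $R$. We assume that $1/2\in\mathcal T$ and set

$$
t=1/2,\qquad \alpha_0=\alpha_1=\alpha,\qquad \Delta=2(\alpha-R),\qquad v=4\alpha(1-\alpha).\tag{3}
$$

With this notation, Theorems 1, 2 and 4 hold for both kinds of coverage.

### 2·3. Lower bounds

Write $\ell=\log n$ and $\theta=\theta_n=\Delta(n/v)^{1/2}$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\Psi(\theta)=\int_\theta^\infty\bar\Phi(x)\,dx$. A quantity, or the probability of an event, is *negligible* if it is smaller in order than every power of $1/n$. All asymptotic statements are uniform over levels with $0\le\Delta\le\Delta_0$, for a small constant $\Delta_0$ depending on $P$ and $\mathcal T$.

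**Theorem 1.** *Under (D), every conformal procedure has the following properties.*

*(i) As $n\to\infty$ with $\theta=O(\ell^{1/2})$, $A_n\ge\{1+o(1)\}(v/n)^{1/2}\Psi(\theta)$.*

*(ii) As $\Delta\to0$, $E(K)\ge\{1+o(1)\}\,v/(2\Delta)$.*

*(iii) For each $\epsilon>0$ there are $c>0$ and $M_0$ such that $\mathrm{pr}(K_M\ge cM^{1/2})\ge1-\epsilon$ whenever $M_0\le M\le\Delta^{-2}$. In particular, $K=\infty$ almost surely if $\Delta=0$.*

The proof compares $A_n$ with $E(S_n)_+/n$ for a random walk $S_n$ with drift about $-\Delta$ and variance about $v$ per step. These terms sum to the expected maximum of the walk (Spitzer, 1956), which explains why (ii) has the form of the heavy-traffic formula of Kingman (1961).

The next bound applies to all valid procedures. It includes an optional restriction on the size of the ambiguous region. For $0<\gamma\le1$, call a procedure *$\gamma$-bounded* if, under $P$,

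$$
\hat A_n=\mathrm{pr}\{|\hat h_n(X_{n+1})|=2\mid (X_i,Y_i)_{i\le n}\}\le n^{(\gamma-1)/2}
$$

outside a negligible event. Every procedure is $1$-bounded. Put $L=(\gamma\ell)^{1/2}$.

**Theorem 2.** *Under (D), every valid $\gamma$-bounded procedure has the following properties.*

*(i) As $n\to\infty$ with $\theta=O(\ell^{1/2})$,*

$$
A_n\ge\frac{(v/n)^{1/2}}{L}\exp\left[-\{1+o(1)\}\left(1+\theta L+\frac{\theta^2}2\right)\right].\tag{4}
$$

*(ii) As $\Delta\to0$,*

$$
E(K)\ge\{1+o(1)\}\,\frac{v}{e\gamma\Delta\log(1/\Delta)}.\tag{5}
$$

Section 3 shows that both theorems are sharp. Table 1 compares them for $\gamma=1$.

Table 1. *Smallest attainable ambiguity, to leading order.*

| | Conformal procedures | Valid procedures |
|---|---|---|
| $A_n$ when $\Delta=0$ | $\{v/(2\pi n)\}^{1/2}$ | $e^{-1}\{v/(n\log n)\}^{1/2}$ |
| $A_n$ when $\theta=x\ell^{1/2}$ | $n^{-(1+x^2)/2+o(1)}$ | $n^{-(1+x)^2/2+o(1)}$ |
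| $E(K)$ as $\Delta\to0$ | $v/(2\Delta)$ | $v/\{e\Delta\log(1/\Delta)\}$ |
| Order of $K$ in probability | $1/\Delta$ | $1$ |
| $K$ when $\Delta=0$ | almost surely infinite | almost surely finite |

## 3. Estimation procedures

### 3·1. Estimation with class-specific coverage

The idea is easiest to see in a normal approximation. Suppose that a definite classifier exceeds the permitted error by $x$ standard errors, and that we observe $V\sim N(x,1)$. The excess must be offset by a nonnegative amount of ambiguity whose mean is at least $x$, for every $x$. The splitting method uses $V_+$. A rare but large amount, $g\,\mathbb I(V>z)$, can serve the same purpose and has a much smaller mean when $x\le0$.

Accordingly, fix $0<\gamma\le1$ and define

$$
g=n^{\gamma/2}/\ell,\qquad g\,\varphi(\zeta)=1,\qquad z=\zeta+\zeta^{-1}-\zeta^{-2}.\tag{6}
$$

The positive root $\zeta$ exists for large $n$, and $\zeta\sim L$. The difficulty is that the standard error depends on the slope of an unknown receiver operating characteristic curve. For an arbitrary distribution that curve need not be close to a line, so the procedure must check this.

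For $n\le2$, output both labels. Otherwise choose at random a fitting subsample of size $m=\lceil n/\ell^2\rceil$ and compute an estimate $\hat\eta$ from it. The other $N=n-m$ pairs form the ranking subsample, with $N_j$ in class $j$. To remove ties, attach an independent uniform mark $U$ to each predictor, including the new one, and use the score $\tilde\eta=\hat\eta+U/n$.

Put $\sigma_j^2=\alpha_j(1-\alpha_j)$ and, for real $a$,

$$
k_j(a)=\lfloor N_j\alpha_j+a\sigma_jN_j^{1/2}\rfloor .
$$

In the ranking subsample, let $\hat t_0(a)$ be the $k_0(a)$th largest score of class 0 and $\hat t_1(a)$ the $k_1(a)$th smallest score of class 1. Define

$$
\hat C_0(a)=\{\tilde\eta\le\hat t_0(a)\},\qquad \hat C_1(a)=\{\tilde\eta\ge\hat t_1(a)\}.
$$

Ranks below $1$ or above $N_j$ give infinite cut-offs, making the region full or empty respectively. The choice $a=0$ is the splitting method of Lei (2014, §4·1).

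In rotated coordinates, the empirical curve is

$$
\hat\psi(u)=\sup\{a:\hat t_1(a-u)\le\hat t_0(a+u)\}.
$$

Monotonicity of the cut-offs makes $\hat\psi$ Lipschitz with constant one. The regions $\hat C_0(a)$ and $\hat C_1(a)$ are disjoint for $a\ge\hat\psi(0)$. Let $\hat\kappa=\hat\psi(1)-\hat\psi(0)$ and $\hat\tau=\{(1+\hat\kappa^2)/2\}^{1/2}$. We output $\hat C_0(\hat a)$ and $\hat C_1(\hat a)$, with $\hat a$ chosen as follows.

(a) If $\hat\psi(0)\le-2\ell$, set $\hat a=-2\ell$.

(b) If $-2\ell<\hat\psi(0)\le z\hat\tau$ and $\sup_{|u|\le3\ell}|\hat\psi(u)-\hat\psi(0)-\hat\kappa u|\le\ell^{-2}$, set $\hat a=\hat\psi(0)$.

(c) Otherwise set $\hat a=-g\hat\tau$.

Of these, only (c) can produce ambiguity. When $n<n_*$ or $\min_jN_j<n/\ell$, we use $\hat a=0$ instead.

**Theorem 3.** *There is a constant $n_*$, depending only on $\gamma$ and on a positive lower bound for $\sigma_0$ and $\sigma_1$, for which this procedure is valid. No condition on the distribution or on $\hat\eta$ is needed.*

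### 3·2. Estimation with overall coverage

Here the construction is simpler and is explicit at every sample size. Use the same split, and put $\chi(x,1)=\tilde\eta(x)$ and $\chi(x,0)=1-\tilde\eta(x)$. The plug-in classifier $\mathbb I(\tilde\eta>1/2)$ errs when $\chi(X,Y)<1/2$. Let $S$ be its number of errors in the ranking subsample, and let $\chi_{(k)}$ be the $k$th smallest value of $\chi(X_i,Y_i)$ there, with $\chi_{(0)}=-\infty$.

Given integers $0\le k\le q\le N+1$, use the plug-in classifier if $S<q$, and otherwise output $\{y:\chi(x,y)\ge\chi_{(k)}\}$.

**Proposition 1.** *This procedure is valid if, for $S'\sim\mathrm{Bin}(N+1,p)$,*

$$
\max_{0\le p\le1}E\{S'\,\mathbb I(S'\le q)+k\,\mathbb I(S'>q)\}\le\alpha(N+1).\tag{7}
$$

The choice $k=q=\lfloor\alpha(N+1)\rfloor$ is the usual splitting method for overall coverage (Sadinle et al., 2019), with empty outputs filled in. Our procedure takes $\sigma^2=\alpha(1-\alpha)$,

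$$
k=\max\left\{0,\ \lfloor\alpha(N+1)-g\sigma(N+1)^{1/2}\rfloor\right\},
$$

and the largest $q$ satisfying (7). This exists because $q=k$ qualifies. Maximizing over a binomial parameter to exploit independence is also the basis of predictors in Vovk (2025b).

### 3·3. Ambiguity of the procedures

For efficiency we need an accuracy condition on the estimator.

(E) For some $b>1/4$, the estimate from $n$ pairs satisfies $\|\hat\eta-\eta\|_\infty\le n^{-b}$ outside a negligible event.

**Theorem 4.** *Assume (D) and (E). The procedures of Sections 3·1 and 3·2 have the following properties.*

*(i) They are $\gamma$-bounded and attain equality in (4) and (5).*

*(ii) There are constants $B,c>0$ such that, for every $M\ge1$ and $0\le\Delta\le\Delta_0$, the probability of any ambiguous case after step $M$ is at most $BM^{-c}$.*

**Proposition 2.** *Under (D) and (E), the two splitting methods, which are conformal, attain equality in parts (i) and (ii) of Theorem 1.*

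*Example 1.* Suppose that $X$ has a density on $[-1,1]^d$ that is bounded and bounded away from zero, and that $\eta$ is Hölder with smoothness $\beta$. Proposition 1 of Lei (2014) gives a local polynomial estimator whose uniform error is at most $c_r(\log n/n)^{\beta/(2\beta+d)}$ with probability at least $1-n^{-r}$, for every $r>0$. Hence (E) holds when $\beta>d/2$. In that range, estimating $\eta$ does not affect the leading constants in Table 1.

## 4. Robustness and the tuning parameter

The proof of Theorem 3 conditions on the class counts. The class-specific guarantee therefore survives a change of class proportions between training and testing. Also, $\hat a\le z$, so the regions contain those of the splitting method at levels $\alpha_j+O\{(\ell/N_j)^{1/2}\}$. Thus (1) is not being achieved by averaging over samples with grossly inadequate coverage.

The gain resembles Hodges' superefficiency, and it has a price when the ideal regions overlap. For any distribution with both classes present, Lemma A2 gives

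$$
P_j\{\hat C_j(\hat a)\,\triangle\,\hat C_j(0)\}=O\{n^{(\gamma-1)/2}\}
$$

outside a negligible event. A smaller $\gamma$ reduces this price and multiplies the asymptotic value of $E(K)$ by $1/\gamma$. Theorem 2 shows that this factor is unavoidable for $\gamma$-bounded procedures. In Example 1, any $\gamma<d/(2\beta+d)$ makes the price smaller in order than $n^{-\beta/(2\beta+d)}$, the rate for estimating $\eta$. The logarithmic gain in $E(K)$ and the boundedness of $K$ in probability are retained.

## 5. Discussion

Exchangeability requires the error budget to balance for each unordered sample. Independence requires it to balance only on average over the samples that one distribution can generate. A valid procedure can therefore reserve its ambiguity for deviations of order $(\log n)^{1/2}$ standard errors. These are frequent enough to offset an excess error of order $n^{-1/2}$, yet they occur only finitely often along one sequence. Boundaries of this kind have long been used to make finitely many wrong decisions (Cover, 1973). The additional requirement here is that (1) hold at every step.

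The efficiency results are asymptotic, and we make no claim about gains at moderate sample sizes. The constants in Section 3·1 were chosen to simplify the proof, and the resulting $n_*$ is very large. We have not determined the optimal count when $\beta\le d/2$, when there are more than two classes, or when only the ambiguous cases have their labels revealed.

## Technical details

### A·1. Proofs for Section 2

The positive constants $c$ and $B$ may change between occurrences. We use the following consequence of Cramér's theorem for bounded summands (Feller, 1943) and the Berry–Esseen theorem. If $W$ has variance one and is a sum of independent centred variables, uniformly of size $O\{(\ell/n)^{1/2}\}$, then

$$
\mathrm{pr}(W>x)=\bar\Phi(x)\{1+O(n^{-1/3})\}\quad\text{uniformly for }x\le B\ell.\tag{A1}
$$

Put $r_0=1/(1-t)$ and $r_1=1/t$. For a classifier $h$ with nonempty outputs, define

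$$
\xi_h(x,y)=r_y[\mathbb I\{y\notin h(x)\}-\alpha_y].
$$

Let $f$ be the classifier that outputs $\{1\}$ if $\eta>t$ and $\{0\}$ otherwise. Write $\xi=\xi_f$, $D_h=\xi_h-\xi$ and $S_n=\sum_{i\le n}\xi(X_i,Y_i)$.

For class-specific coverage, $E\xi=-E\{\eta\,\mathbb I(t_0<\eta<t_1)\}/t$. For overall coverage, $E\xi=-\Delta$. In both cases (D) gives

$$
E\xi=-\Delta+O(\Delta^2),\qquad \mathrm{var}(\xi)=v+O(\Delta).\tag{A2}
$$

Under any distribution for which the coverage guarantee holds,

$$
E\,\xi_{\hat h_n}(X_{n+1},Y_{n+1})\le0.\tag{A3}
$$

**Lemma A1.** *Let $h$ be fixed, with ambiguity $A=\mathrm{pr}\{|h(X)|=2\}$, and let $\lambda,\rho>0$ be small.*

*(i) If $|\omega(x,y)-1|\le\lambda$, then $E(\omega D_h)\ge-(1+B\lambda)A-B\lambda^2$.*

*(ii) If $h=f$ wherever $|\eta-t|>\rho$, then $A=E\xi-E\xi_h+O(\rho^2)$.*

*Proof.* Given $X$, the expected weighted errors of the outputs $\{1\}$, $\{0\}$ and $\{0,1\}$ are $(1-\eta)/(1-t)$, $\eta/t$ and $0$. There are thus three possibilities.

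- Where $h=f$, $D_h=0$.
- Where $h$ is the opposite singleton, $E(D_h\mid X)=|\eta-t|/\{t(1-t)\}$.
- Where $h$ is ambiguous, $-1\le E(D_h\mid X)\le-1+B|\eta-t|$.

Part (ii) follows from (D). Multiplying by $\omega$ changes the last two conditional means by at most $B\lambda$. For the opposite singleton the result is negative only if $|\eta-t|\le B\lambda$, which has probability $O(\lambda)$. This proves (i). □

*Proof of Theorem 1.* (i) Let $\lambda=n^{-1/3}$ and $G(s)=1/(1+e^{-\lambda s})$. The distribution with density proportional to $G(S_{n+1})$ relative to $P^{n+1}$ is exchangeable. By (A3) and symmetry,

$$
\frac{E\{G(S_{n+1})S_{n+1}\}}{n+1}\le-E\{G(S_{n+1})D_{\hat h_n}(X_{n+1},Y_{n+1})\}.
$$

Since $\log G$ is $\lambda$-Lipschitz, $G(S_{n+1})/G(S_n)=1+O(\lambda)$. Apply Lemma A1(i) conditionally on the first $n$ pairs and the auxiliary variable. The right side is then at most

$$
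(1+B\lambda)A_n+B\lambda^2E\{G(S_n)\}.
$$

When $|s|\ge n^{2/5}$, $G(s)$ differs negligibly from $\mathbb I(s>0)$. By (A1) and (A2), each of $S_n$ and $S_{n+1}$ exceeds $-n^{2/5}$ with probability $\{1+o(1)\}\bar\Phi(\theta)$. Hence

$$
(1+B\lambda)A_n\ge\frac{E(S_{n+1})_+}{n+1}-Bn^{-3/5}\bar\Phi(\theta).
$$

Integrating (A1) gives $E(S_{n+1})_+\ge\{1+o(1)\}(nv)^{1/2}\Psi(\theta)$. The claim follows because $\Psi(\theta)\ge c\bar\Phi(\theta)/(1+\theta)$.

(ii) We have $(v/n)^{1/2}\sim(2v/\Delta)(\theta_n-\theta_{n-1})$ and $\int_0^\infty\Psi=1/4$. Sum (i) over $\epsilon\le\theta_n\le1/\epsilon$, and let $\Delta\to0$ and then $\epsilon\to0$.

(iii) Let $T_n=\sum_{i=2}^n\xi_{\hat h_{i-1}}(X_i,Y_i)$. We bound $T_n$ from below by a forward martingale argument, and from above by reversing time as in Vovk (2002).

Let $D_i^\circ$ equal $D_{\hat h_{i-1}}(X_i,Y_i)$ if case $i$ is unambiguous, and zero otherwise. Given the past, the classifier and $X_i$, the calculation in Lemma A1 bounds the mean of $\exp(-\lambda D_i^\circ)$ by $1+B\lambda^2\mathbb I\{|\eta(X_i)-t|\le B\lambda\}$. Averaging over $X_i$ gives $1+B\lambda^3$. Take $\lambda=M^{-1/3}$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-B\exp(-M^{1/15})$,

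$$
T_n\ge S_n-B-M^{2/5}-BK_M\qquad(2\le n\le M).\tag{A4}
$$

Let $\mathcal G_i$ be generated by the unordered sample of the first $i$ pairs, all later pairs, and the auxiliary variables of $\hat h_i,\hat h_{i+1},\ldots$. These fields increase as $i$ decreases, and the $i$th summand of $T_n$ is $\mathcal G_{i-1}$-measurable. Given $\mathcal G_i$, the first $i$ pairs are in uniformly random order, so (A3) makes the conditional mean of that summand nonpositive. Azuma's inequality yields

$$
\mathrm{pr}(T_n>xn^{1/2}\mid\mathcal G_n)\le e^{-cx^2}.\tag{A5}
$$

Choose $x$ so that the right side is at most $\epsilon/3$. Let $J$ be the largest $n\le M$ with $S_n\ge(x+1)n^{1/2}$, or zero if there is none. Since $M\le\Delta^{-2}$, we have $ES_n\ge-2n^{1/2}$ for $n\le M$.

Brownian motion divided by the square root of time is almost surely unbounded above near time zero. The invariance principle for bounded summands therefore gives $\rho>0$ such that $\mathrm{pr}(J\ge\rho M)\ge1-\epsilon/3$ for all large $M$.

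As $\{J=n\}\in\mathcal G_n$, (A5) applies at $J$. Combining it with (A4) gives $BK_M\ge(\rho M)^{1/2}-M^{2/5}-B$ with probability at least $1-\epsilon$. □

*Proof of Theorem 2.* We use a change of measure in the spirit of Brown & Low (1996).

(i) Put $\mu=(v/n)^{1/2}/L$ and $x=\theta+1/L$. Define $Q$ by $dQ/dP=1+\lambda(\xi-E\xi)$, with $\lambda$ chosen so that $E_Q\xi=\mu$. By (A2), $\lambda\sim x(nv)^{-1/2}$, so $\lambda^2=o(\mu)$. Validity under $Q$ and Lemma A1(i) give

$$
E_Q\hat A_n\ge\{1-o(1)\}\mu,\tag{A6}
$$

where $\hat A_n$ still refers to a new predictor drawn from $P$.

Let $\Lambda=\log(dQ^n/dP^n)$. Under $Q$ it has mean $\{1+o(1)\}x^2/2$, variance $\{1+o(1)\}x^2$, and independent summands of size $O(xn^{-1/2})$. Fix $\epsilon>0$ and put $\Lambda_*=(1+\epsilon)(xL+x^2/2)$. Bernstein's inequality gives, for large $n$,

$$
Q^n(\Lambda>\Lambda_*)\le n^{-\gamma(1+\epsilon)/2}.
$$

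Since $E_P(e^{2\Lambda})=\{1+\lambda^2\mathrm{var}(\xi)\}^n\le n^B$, events negligible under $P$ are negligible under $Q$. By $\gamma$-boundedness, the event $\Lambda>\Lambda_*$ therefore contributes $O(n^{-1/2-\gamma\epsilon/2})=o(\mu)$ to the left side of (A6). It follows that

$$
A_n=E_Q(e^{-\Lambda}\hat A_n)\ge\{1-o(1)\}\mu e^{-\Lambda_*}.
$$

Finally, $xL+x^2/2\sim1+\theta L+\theta^2/2$, and $\epsilon$ is arbitrary.

(ii) Let $u_n=\theta L=\Delta(\gamma n\ell/v)^{1/2}$. Then

$$
\frac{(v/n)^{1/2}}L\sim\frac{2v}{\gamma\Delta\ell}\,(u_n-u_{n-1}).\tag{A7}
$$

On the range $\epsilon\le u_n\le1/\epsilon$ we have $\ell\sim2\log(1/\Delta)$ and $\theta\to0$. Sum (4) over this range, and use $\int_0^\infty e^{-1-u}\,du=1/e$. □

### A·2. Proofs of validity in Section 3

In this subsection the distribution is arbitrary, and constants depend only on $\gamma$ and a lower bound for the $\sigma_j$. Condition on the fitting subsample and the ranking labels, and suppose that $\min_jN_j\ge n/\ell$. The standardized errors of a cut-off $s$ are

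$$
F_0(s)=\frac{N_0^{1/2}}{\sigma_0}\{P_0(\tilde\eta>s)-\alpha_0\},\qquad
F_1(s)=\frac{N_1^{1/2}}{\sigma_1}\{P_1(\tilde\eta<s)-\alpha_1\}.
$$

Both are continuous, $F_0$ is nonincreasing and $F_1$ is nondecreasing. The relation

$$
\psi[\{F_0(s)-F_1(s)\}/2]=\{F_0(s)+F_1(s)\}/2
$$

therefore defines a function with Lipschitz constant one. Its domain contains $[-4\ell,4\ell]$ for large $n$. Put $e_j(a)=F_j\{\hat t_j(a)\}$, the standardized noncoverage of $\hat C_j(a)$.

Let $H_j=\{F_j(\tilde\eta)\le0\}$, so that $P_j(H_j)=\alpha_j$. Define

$$
Z_j=\frac{N_j\alpha_j-\#\{\text{class }j\text{ ranking points in }H_j\}}{\sigma_jN_j^{1/2}},\qquad Z_\pm=\frac{Z_0\pm Z_1}2 .
$$

The $Z_j$ are independent standardized binomial variables. The next lemma is a local form of the representation of Bahadur (1966). It says that the empirical curve is nearly a translate of the true one.

**Lemma A2.** *There is an event $\mathcal E$, with negligible complement, on which the following hold for $j=0,1$.*

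*(i) $|Z_j|\le\ell$, and $|e_j(a)-a|\le\ell$ for $|a|\le g$.*

*(ii) $|e_j(a)-a-Z_j|\le n^{-1/5}$ for $|a|\le20\ell$.*

*(iii) For $|u|\le3\ell$, the numbers $\hat\psi(u)$ and $\psi(u+Z_-)-Z_+$ differ by at most $n^{-1/5}$ after both are truncated to $[-16\ell,16\ell]$.*

*Proof.* The noncoverage of $\hat C_j(a)$ is the $k_j(a)$th order statistic of $N_j$ uniform variables. The ranks concerned lie in $[1,N_j]$ because $g=o(N_j^{1/2})$. The Dvoretzky–Kiefer–Wolfowitz inequality gives (i).

Let $\mathcal N(x)$ count the uniform variables not exceeding $\alpha_j+x\sigma_jN_j^{-1/2}$. Apply Bernstein's inequality to $\mathcal N(x)-\mathcal N(0)$ on a grid of mesh $N_j^{-1/2}$, and use monotonicity between grid points. Outside a negligible event,

$$
\mathcal N(x)=N_j\alpha_j+\sigma_jN_j^{1/2}(x-Z_j)+O(N_j^{1/4}\ell^2)\qquad(|x|\le22\ell).
$$

Since $e_j(a)\le x$ exactly when $\mathcal N(x)\ge k_j(a)$, part (ii) follows.

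For (iii), put $u'=u+Z_-$ and choose $s$ with $F_0(s)=\psi(u')+u'$ and $F_1(s)=\psi(u')-u'$. Let $|a|\le17\ell$. If $a<\psi(u')-Z_+-n^{-1/5}$, then (ii) gives $e_0(a+u)<F_0(s)$ and $e_1(a-u)<F_1(s)$. Thus $\hat t_1(a-u)<s<\hat t_0(a+u)$, so $\hat\psi(u)\ge a$. If $a>\psi(u')-Z_++n^{-1/5}$, the inequalities reverse and $\hat\psi(u)\le a$. □

**Lemma A3.** *Let $W$ be as in (A1) and let $B$ be fixed. For large $n$ and all $x\le5\ell$,*

$$
(1-B\ell^{-2})\,g\,\mathrm{pr}(x+W>z+B\ell^{-3/2})\ge x+1/(2\ell).
$$

*Proof.* Put $z'=z+B\ell^{-3/2}$. For $x\le-1$ the right side is negative. For $x\ge z'$ the left side is at least $g/4$, which exceeds $6\ell$.

For the remaining $x$, use the tangent to $\bar\Phi$ at $\zeta$. Since $\bar\Phi$ is convex on $[0,\infty)$ and $\bar\Phi(\zeta)/\varphi(\zeta)\ge\zeta^{-1}-\zeta^{-3}$, (6) gives

$$
g\bar\Phi(z'-x)\ge\zeta^{-1}-\zeta^{-3}+\zeta-(z'-x)=x+\zeta^{-2}-O(\ell^{-3/2}).
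$$

As $|x|=O(\ell^{1/2})$, the relative error in (A1) and the factor $1-B\ell^{-2}$ cost a further $O(\ell^{-3/2})$. The result follows from $\zeta^{-2}\ge1/\ell$. □

*Proof of Theorem 3.* When $\hat a=0$ is used, the conditional expected noncoverage is $k_j(0)/(N_j+1)\le\alpha_j$. Otherwise we must show that $E\,e_j(\hat a)\le0$ for large $n$. All variables below are $O(n^{1/2})$, so the complement of $\mathcal E$ contributes negligibly to their means.

In cases (a) and (c), $e_j(\hat a)\le-\ell$ on $\mathcal E$. We are therefore done unless some outcome in $\mathcal E$ falls in case (b). At such an outcome $|\hat\psi(u)|\le5\ell$ for $|u|\le3\ell$. Lemma A2(iii) and the linearity check then give constants $|\mu|\le3\ell$ and $|\kappa|\le1$ such that

$$
|\psi(u)-\mu-\kappa u|\le2\ell^{-2}\qquad(|u|\le2\ell).
$$

This is a statement about the nonrandom function $\psi$, so it can be used at every outcome. Define

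$$
\tau=\{(1+\kappa^2)/2\}^{1/2},\qquad W=(\kappa Z_--Z_+)/\tau,\qquad V=\mu/\tau+W.\tag{A8}
$$

Then $W$ satisfies the hypotheses of (A1). Throughout $\mathcal E$ we have $|\tau W|\le\ell$, and Lemma A2(iii) at $u=0,1$ gives

$$
\hat\psi(0)=\tau V+O(\ell^{-2}),\qquad \hat\tau=\tau+O(\ell^{-2}).
$$

If $\mu<-\ell$, then in all three cases $e_j(\hat a)\le-\ell+\tau W+Z_j+o(1)$ on $\mathcal E$, and the mean is negative.

If $\mu\ge-\ell$, then $\tau V\ge-2\ell$. In cases (a) and (b) we therefore have $e_j(\hat a)\le\tau V+Z_j+B\ell^{-2}$. In case (c), $e_j(\hat a)\le-g\hat\tau+\ell$, and this case must occur if $V>z+B\ell^{-3/2}$. Since $\ell/g=o(\ell^{-2})$, it follows that on $\mathcal E$

$$
e_j(\hat a)\le\tau V+Z_j+B\ell^{-2}-\tau(1-B\ell^{-2})\,g\,\mathbb I(V>z+B\ell^{-3/2}).
$$

By Lemma A3 with $x=\mu/\tau$, the right side has mean at most $B\ell^{-2}-\tau/(2\ell)$. For large $n$ this is below $-1/(4\ell)$, which also absorbs the negligible terms. □

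*Proof of Proposition 1.* Condition on the fitting subsample, and let $p$ be the error probability of the plug-in classifier. Given $S=s\ge q$, the expected noncoverage is $pk/(s+1)$, by the distribution of uniform order statistics. Given $S<q$, it is $p$. Now

$$
p\,\mathrm{pr}(S=s)=\frac{s+1}{N+1}\,\mathrm{pr}(S'=s+1).
$$

Hence the noncoverage is the expectation in (7) divided by $N+1$. □

### A·3. Proofs of Theorem 4 and Proposition 2

The splitting methods are conformal by the usual rank argument: the new score is exchangeable with the relevant ranking scores. Given Theorems 1 and 2, only upper bounds remain to be proved. Steps 1–4 treat class-specific coverage.

*Step 1: the true curve.* Outside a negligible event, $N_j=n\pi_j\{1+O(\ell^{-2})\}$ and $|\tilde\eta-\eta|\le\delta=m^{-b}+1/n$. Condition on a fitting subsample and labels with these properties. By (E), $n^{1/2}\delta^2=O(n^{-c})$. Put

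$$
w_j=r_j\pi_j\sigma_jN_j^{-1/2},\qquad w=(w_0^2+w_1^2)^{1/2}=(v/n)^{1/2}\{1+O(\ell^{-2})\}.
$$

For cut-offs $s_1\le s_0$ within $\rho$ of $t$, Lemma A1(ii) and (A2) give

$$
P(s_1\le\tilde\eta\le s_0)=-\Delta-w_0F_0(s_0)-w_1F_1(s_1)+O\{(\rho+\delta+\Delta)^2\}.\tag{A9}
$$

By (D), for small $\rho$,

$$
|s-t_j|\ge\delta+\rho\quad\Longrightarrow\quad|F_j(s)|\ge c\rho n^{1/2},\tag{A10}
$$

and then $F_0(s)$ has the sign of $t_0-s$ and $F_1(s)$ that of $s-t_1$.

The cut-offs defining $\psi(u)$ for $|u|\le4\ell$ thus lie within $O(\delta+\Delta+\ell n^{-1/2})$ of $t$. Taking $s_0=s_1$ in (A9) gives

$$
\psi(u)=\mu+\kappa u+O(n^{1/2}\Delta^2+n^{-c}),\qquad
\mu=\frac{-\Delta}{w_0+w_1},\quad\kappa=\frac{w_1-w_0}{w_0+w_1}.
$$

Define $\tau,W,V$ by (A8) with these values. Then

$$
\tau=\frac{w}{w_0+w_1},\qquad W=-\frac{w_0Z_0+w_1Z_1}{w},\qquad V=W-\theta\{1+O(\ell^{-2})\}.
$$

*Step 2: one sample size.* Suppose first that $\theta>10\ell$. For $\Delta_0$ small, $\psi(0)\le-6\ell$, so $\hat\psi(0)\le-2\ell$ on $\mathcal E$. Neither the new procedure nor the splitting method is then ambiguous, and $A_n$ is negligible.

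Now let $\theta\le10\ell$. On $\mathcal E$, Lemma A2(iii) gives $\hat\psi(u)=\tau V+\kappa u+O(n^{-c})$ for $|u|\le3\ell$. The linearity check is therefore passed, and case (c) requires

$$
W>z+\theta\{1-O(\ell^{-2})\}-O(n^{-c})=\zeta+\{1-o(1)\}(\zeta^{-1}+\theta).\tag{A11}
$$

In that case $e_j(\hat a)=-g\tau\{1+o(1)\}$. By (A10), the cut-offs lie within $O(\delta+gn^{-1/2})$ of $t$. Since $gn^{-1/2}\to0$, (A9) shows that the ambiguous region has probability $\{1+o(1)\}g(v/n)^{1/2}$. This is $o\{n^{(\gamma-1)/2}\}$. Averaging over the auxiliary variables and applying Markov's inequality to the exceptional event proves $\gamma$-boundedness.

For $x\ge\zeta$ we have $g\bar\Phi(x)\le\zeta^{-1}\exp\{-(x^2-\zeta^2)/2\}$. Combining this with (A1) and (A11) gives, for every $\theta\ge0$ and up to a negligible additive term,

$$
A_n\le\frac{(v/n)^{1/2}}L\exp[-\{1-o(1)\}(1+\theta L+\theta^2/2)].\tag{A12}
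$$

When $\theta=O(\ell^{1/2})$ the additive term can be absorbed, proving equality in (4).

For the splitting method, Lemma A2(ii), (A9) and (A10) bound the probability of the ambiguous region on $\mathcal E$ by $w\{V+O(n^{-c})\}_+$. Integrating (A1) gives $A_n\le\{1+o(1)\}(v/n)^{1/2}\Psi(\theta)$ when $\theta=O(\ell^{1/2})$. It also gives $A_n=O(n^{-2})$ when $\theta\ge3\ell^{1/2}$.

*Step 3: summation.* For both methods $A_n=O(n^{-1/2})$. For small $\epsilon>0$, the terms with $n\le\Delta^{-2+\epsilon}$ therefore contribute $O(\Delta^{-1+\epsilon/2})$. The negligible terms and those of order $n^{-2}$ contribute $O(1)$.

For the splitting method, the remaining terms total at most $\{1+o(1)\}(2v/\Delta)\int_0^\infty\Psi$. For the new procedure, (A7) and (A12) bound them by

$$
\frac{2v\{1+o(1)\}}{\gamma\Delta(2-\epsilon)\log(1/\Delta)}\int_0^\infty e^{-(1-\epsilon)(1+u)}\,du .
$$

Letting $\epsilon\to0$ gives the two constants.

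*Step 4: the last ambiguous case.* Outside a negligible event, ambiguity at step $n$ requires (A11), and hence $\max_j|Z_j|\ge z/2$. Consider the centred random walks

$$
T_{j,n}=\sum_{i\le n}\mathbb I(Y_i=j)\{\mathbb I(X_i\notin C_j)-\alpha_j\},
$$

formed from the ideal regions. The cut-off defining $H_j$ is within $\delta$ of $t_j$, so $P_j(H_j\,\triangle\,C_j^c)=O(\delta)$.

The difference between $T_{j,n}$ and $-\sigma_jN_j^{1/2}Z_j$ is therefore the sum of two centred terms. One has $m$ bounded summands from the fitting subsample. The other comes from the ranking subsample and has variance $O(n\delta)$. By Bernstein's inequality, each is at most $n^{1/2}$ in absolute value outside a negligible event.

Thus, outside a negligible event, ambiguity at step $n$ implies $\max_j|T_{j,n}|\ge c(n\log n)^{1/2}$. Hoeffding's maximal inequality bounds the probability that this occurs for some $2^i\le n<2^{i+1}$ by $Be^{-ci}$. Summing over these blocks and over the negligible events proves Theorem 4(ii).

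*Step 5: overall coverage.* We first show that $q_*=\lfloor\alpha(N+1)+z\sigma(N+1)^{1/2}\rfloor$ satisfies (7) for large $n$. Put

$$
V'=\frac{S'-\alpha(N+1)}{\sigma(N+1)^{1/2}},\qquad x=EV'.
$$

It suffices that $E\{V'\,\mathbb I(V'\le z)\}\le g\,\mathrm{pr}(V'>z)$. The left side is at most $\min(x,z)$, which settles $x\le0$. For $0<x\le z$, the standard deviation of $V'$ is $1+O\{(\ell/n)^{1/2}\}$, and Lemma A3 shows that the right side is at least $x$. For $x>z$ it is at least $z$, by monotonicity in $p$. Hence $q\ge q_*$.

Under $P$, and when $|\tilde\eta-\eta|\le\delta$, Lemma A1(ii) shows that the plug-in error is $p=R+O(\delta^2)$. If $\theta>10\ell$, Hoeffding's inequality makes ambiguity negligible for both methods. If $\theta\le10\ell$, ambiguity of the new procedure requires $S\ge q_*$. This implies (A11), with $W$ now the standardized value of $S$.

When $S\ge q$, the cut-offs are $\chi_{(k)}\le1/2$ and $1-\chi_{(k)}$, and the noncoverage is a uniform order statistic $U_{(k)}$. Parts (i) and (ii) of Lemma A2 apply to this single uniform sample. By (D), the cut-offs lie within $\rho=O(\delta+\Delta+|U_{(k)}-\alpha|)$ of $1/2$. Lemma A1(ii) shows that the ambiguous region has probability

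$$
-\Delta-2(U_{(k)}-\alpha)+O\{(\rho+\delta)^2\}.
$$

For the new procedure this is $\{1+o(1)\}g(v/n)^{1/2}$. For the splitting method it is at most $\{-\Delta-(v/N)^{1/2}Z+O(n^{-1/2-c})\}_+$, where $Z$ is a standardized binomial variable. These are the bounds used in Step 2, so Steps 2 and 3 apply.

Finally, the plug-in and Bayes classifiers disagree with probability $O(\delta)$. Step 4 therefore applies with the centred count of errors of the Bayes classifier in place of $T_{j,n}$. □

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *The Annals of Mathematical Statistics* **37**, 577–580.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* **24**, 2524–2535.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *The Annals of Statistics* **1**, 862–871.

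Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society* **54**, 361–372.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* **29**, 901–928.

Kingman, J. F. C. (1961). The single server queue in heavy traffic. *Proceedings of the Cambridge Philosophical Society* **57**, 902–904.

Lei, J. (2014). Classification with confidence. *Biometrika* **101**, 755–769.

Li, L., Littman, M. L. & Walsh, T. J. (2008). Knows what it knows: a framework for self-aware learning. In *Proceedings of the 25th International Conference on Machine Learning*.

Ndaoud, M., Radchenko, P. & Rava, B. (2024). Ask for more than Bayes optimal: a theory of indecisions for selective hypothesis testing. arXiv:2412.12807.

Sadinle, M., Lei, J. & Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* **114**, 223–234.

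Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* **82**, 323–339.

Tibshirani, R. J., Barber, R. F. & Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Vovk, V. (2002). On-line confidence machines are well-calibrated. In *Proceedings of the 43rd Annual IEEE Symposium on Foundations of Computer Science*.

Vovk, V. (2004). A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research* **5**, 575–604.

Vovk, V. (2025a). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.

Vovk, V. (2025b). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Vovk, V., Nouretdinov, I., Fedorova, V., Petej, I. & Gammerman, A. (2016). Criteria of efficiency for conformal prediction. arXiv:1603.04416.

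Wang, T., Sun, Y. & Dobriban, E. (2025). Singleton-optimized conformal prediction. arXiv:2509.24095.
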